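\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Undecidability of Common Stabilization for Affine Coprime-Factor Polytopes of First-Order Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polytope of plants is formed by the convex combinations of finitely many
pairs of stable coprime factors. Existence of a common stabilizer is known
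to be decidable for nondegenerate square segments, and to be a convex
problem for polytopes of single-input plants. We prove that this convex
problem is undecidable. No algorithm determines from rational data whether
some proper real-rational controller, of unrestricted order, stabilizes a
given polytope. This holds for proper first-order plants with one input,
with fixed and sufficiently large numbers of outputs and vertices. In that
class the least controller order has no computable bound, and
stabilizability is not definable in any o-minimal structure. Undecidability
extends to strictly proper plants of order at most two, to box uncertainty,
and to the exact threshold test in multi-disk $H^\infty$ optimization. The
proof forces every dual certificate of infeasibility to run a counter
machine along the frequency axis. Scalar plants and polytopes with few
vertices are not covered.
\end{abstract}

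\section{Introduction}

The subject of this paper is robust stabilization under polytopic
uncertainty. Finitely many pairs of coprime factors are given, and one asks
whether a single linear time-invariant controller stabilizes all their
convex combinations. Qiu \cite{Qiu} recently gave a terminating exact test
for nondegenerate segments of square plants, with no prior bound on the
controller order, and left multiparameter families open. We show that no
such test exists for polytopes, even for the single-input families
\begin{equation}
P_\lambda(s)=
\frac{\sum_{i=1}^k\lambda_i(\mathbf a_is+\mathbf b_i)}
{s+\sum_{i=1}^k\lambda_i\gamma_i},
\qquad \lambda_i\geq0,\quad\sum_{i=1}^k\lambda_i=1,
\label{eq:first-order}
\end{equation}
where $\mathbf a_i,\mathbf b_i\in\mathbb Q^p$ and $\gamma_i\in\mathbb Q$.
Each of these plants has at most one state.

Single-input polytopes are among the families for which an exact test might
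most reasonably be expected. Anderson et al.\ \cite{Anderson} related robust
stability of a polytope to the existence of a common strictly positive real
multiplier. Rantzer and Megretski \cite{RM} used such multipliers to
parameterize the robust stabilizers by a convex set, for rank-one
uncertainty in general. Ghulchak and Rantzer \cite{GR} developed primal and
dual finite-dimensional approximations. The multi-disk problem of $H^\infty$
design \cite{DHM} is convex in the same way. In each case the convex set
has infinite dimension, and approximation need not settle an instance that
lies exactly on the boundary of feasibility.

The negative results closest to ours have a different character. Blondel and
Gevers \cite{BG} excluded a finite rational criterion for simultaneous
stabilization of three scalar plants, which does not exclude an algorithm;
see also the survey \cite{BT}. Static output feedback stabilization is
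NP-hard \cite{LofbergSOF,Ahmadi} and $\exists\mathbb R$-complete \cite{Liu},
but it is decidable. Undecidability in Turing's sense is known for
stability of saturated linear systems \cite{BBKT}, of constrained model
predictive control \cite{LofbergMPC}, and of polynomial vector fields
\cite{Korda}. Those systems have nonlinear dynamics. The family
\eqref{eq:first-order} has none, and its design problem is convex.

We therefore place the computation in the frequency domain. A polytope has
no common stabilizer exactly when certain positive measures on the frequency
axis exist. We construct polytopes for which these measures must record a
nonterminating run of a counter machine. Successive steps occupy frequency
bands that approach the frequency $1$ geometrically, alternately from below
and from above. The argument has three parts.

\begin{enumerate}
\item \emph{Encoding of linear programs.}
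Finite systems of pointwise linear inequalities that involve the Hilbert
transform are realized as duals of first-order polytopes, provided that
their solutions obey uniform regularity bounds
(Theorem~\ref{thm:encoding}).

\item \emph{Simulation by linear constraints.}
Near one frequency, the Hilbert transform acts as an approximate integrator
in logarithmic distance. A piecewise-linear equation built from it
simulates a reversible counter machine with no accumulation of error
(Proposition~\ref{prop:simulation}). A zero duality gap expresses that
equation by linear constraints (Proposition~\ref{prop:certificate}).

\item \emph{Undecidability in fixed dimensions.}
Every recursively enumerable set is represented by stabilizability along
one affine line of polytopes \eqref{eq:first-order}
(Theorem~\ref{thm:main}). For suitable fixed $k$ and $p$, this excludes a
decision algorithm, a computable bound on controller order, and any
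o-minimal criterion.
\end{enumerate}

Several devices are borrowed. Piecewise-affine maps were represented as
optimizers of linear programs in \cite{HGL}, and related representations
yield undecidability in \cite{LofbergMPC}. Simulation of a map by two
alternately clocked integrators goes back to Branicky \cite{Branicky}. We
use Morita's reversible counter machines \cite{Morita} and a second-order
recurrence of the kind introduced by Fredkin \cite{TM}.

Throughout, controllers are finite-dimensional, linear and time-invariant,
and the uncertain parameters are constant in time. The numbers $k$ and $p$
come from a universal machine and are large. The results concern exact
decision and do not preclude numerical approximation.

\section{Problem formulation and the convex reduction}

\subsection{The plant class}

Put $z=(1-s)/(1+s)$, so that $s=\infty$ becomes $z=-1$. Stable proper
transfer functions then form the ring $\mathcal R$ of real-rational
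functions with no pole in the closed unit disk $\overline{\mathbb D}$. Given
$N_i\in\mathcal R^p$ and $D_i\in\mathcal R$ for $1\leq i\leq k$, called the
\emph{vertices}, set
\[
N_\lambda=\sum_i\lambda_iN_i,\qquad D_\lambda=\sum_i\lambda_iD_i,\qquad
P_\lambda=N_\lambda/D_\lambda,
\]
where $\lambda$ ranges over the unit simplex. The \emph{standing hypotheses}
are that every pair $(N_\lambda,D_\lambda)$ is coprime and every $P_\lambda$
is proper. Equivalently, $(N_\lambda(z),D_\lambda(z))\neq0$ on
$\overline{\mathbb D}$ and $D_\lambda(-1)\neq0$.

A \emph{first-order polytope} is one whose factors are affine in $z$, with
$D_i(-1)=1$. Since $1/(s+1)=(1+z)/2$ and $s/(s+1)=(1-z)/2$, these are
exactly the families \eqref{eq:first-order}, with real coefficients allowed.

A \emph{common stabilizer} is a proper real-rational controller that
internally stabilizes every $P_\lambda$. By the coprime-factor criterion
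\cite{VV}, the common stabilizers are the controllers $K=D_c^{-1}N_c$ with
$[\,N_c\;D_c\,]\in\mathcal R^{1\times(p+1)}$ and $D_c(-1)\neq0$ for which no
$N_cN_\lambda+D_cD_\lambda$ has a zero in $\overline{\mathbb D}$.

\subsection{The primal and dual conditions}

On the unit circle write $z=e^{i\theta}$ and $x=\cos\theta$. A finite signed
measure $\mu$ on $[-1,1]$ is identified with its moment sequence
\[
\hat\mu(l)=\int\cos l\theta\,d\mu,\qquad l\geq0,
\]
which determines it. Let $S$ be the backward shift on sequences, so that
$(S\mu)(l)=\hat\mu(l+1)$. Equations involving $S$ are equations between
sequences. Let $m$ be the probability measure $dx/(\pi\sqrt{1-x^2})$. Then
$S\mu=0$ if and only if $\mu$ is a multiple of $m$.

The following reduction is known in substance \cite{Anderson,RM,GR}. We
prove the form that we need.

\begin{prop}[Convex reduction]\label{prop:reduction}
Suppose that the standing hypotheses hold and that the columns
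$g_i=[\,N_i^T\;D_i\,]^T$ are polynomial in $z$. The following are equivalent.
\begin{enumerate}
\item[(a)] The polytope has a common stabilizer.
\item[(b)] Some row $c$ over $\mathcal R$ satisfies $\re(cg_i)>0$ on the
unit circle for every $i$.
\item[(c)] The only positive measures $\mu_1,\ldots,\mu_k$ on $[-1,1]$ with
$\sum_ig_i(S)\mu_i=0$ are zero.
\end{enumerate}
\end{prop}

\begin{proof}
Assume (b). Adding a small constant to the last entry of $c$, we may assume
that this entry is nonzero at $-1$. By convexity and the minimum principle,
$\re(cg_\lambda)>0$ on $\overline{\mathbb D}$ for every $\lambda$. This gives (a).

Assume (a), and put $\Delta_i=[\,N_c\;D_c\,]g_i$. The real numbers
$\Delta_i(0)$ have one sign, which we take to be positive. Let $\vartheta_i$
be the continuous argument of $\Delta_i$ on $\overline{\mathbb D}$ with
$\vartheta_i(0)=0$. At a point where $|\vartheta_i-\vartheta_j|=\pi$, a
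convex combination of $\Delta_i$ and $\Delta_j$ would vanish. Hence
$|\vartheta_i-\vartheta_j|<\pi$ everywhere. The function
$\vartheta=(\max_i\vartheta_i+\min_i\vartheta_i)/2$ is continuous and odd in
$\theta$ on the circle, and $|\vartheta_i-\vartheta|<\pi/2$. Approximate
$\vartheta$ uniformly by $\im Q$, with $Q$ a real polynomial. Then
$\re(e^{-Q}\Delta_i)>0$ on the circle. Replacing $e^{-Q}$ by a close Taylor
polynomial gives (b).

Finally, (b) says that the subspace $\{(\re(cg_i))_i\}$ of $C([-1,1])^k$
meets the open cone of strictly positive functions. By the Hahn--Banach
theorem, this fails exactly when a nonzero tuple of positive measures
annihilates the subspace. Polynomials are uniformly dense in $\mathcal R$,
so it suffices to test the rows $c=z^le_j^T$. These tests are the equations
in (c).
\end{proof}

\section{Encoding linear programs by first-order polytopes}

\subsection{Operators and programs}

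Write $L^r$ for the real space $L^r(m)$, and identify $u\in L^1$ with the
measure $u\,dm$. For a measure $\mu$ put
$f_\mu(z)=\hat\mu(0)+2\sum_{l\geq1}\hat\mu(l)z^l$. If $u\in L^1$, then
$\re f_u=u$ almost everywhere on the circle. Define
\begin{equation}
Hu(x)=\frac{\im f_u(e^{i\theta})}{\sin\theta}
=\mathrm{p.v.}\!\int\frac{u(x')}{x'-x}\,dm(x'),
\qquad
Ju(x)=\int_{xx'<0}\frac{u(x')}{|x|+|x'|}\,dm(x').
\label{eq:HJ}
\end{equation}
The first identity is the conjugate-function formula for even functions
\cite{Garnett}. Note that $H1=0$.

Let $O=\{x:1/2<|x|\leq1\}$. Let $X$ be the Fr\'echet space of functions in
$L^8$ that are $C^\infty$ on $O$, including the endpoints $\pm1$. A subset
of $X$ is \emph{bounded} if it is bounded in $L^8$ and each derivative,
including the zeroth, is uniformly bounded on each compact subset of $O$. An
\emph{admissible coefficient} is a piecewise polynomial in $x$, over
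$\mathbb Q$, with breakpoints in $\{0,\pm1/2\}$.

\begin{lem}[Standard operator facts]\label{lem:operators}
\leavevmode
\begin{enumerate}
\item[(a)] For $u,h\in L^2$, one has $h=Hu$ if and only if $u-xh+Sh$ is
constant. The constant is then $\hat u(0)$.
\item[(b)] For $u\in L^2$,
\begin{align*}
Su&=x(u-\hat u(0))+(1-x^2)Hu-\hat u(1),\\
Ju&=1_{x<0}\,H(1_{x>0}u)-1_{x>0}\,H(1_{x<0}u).
\end{align*}
\item[(c)] The operator $J$ is symmetric, preserves positivity, is bounded
on $L^2$ and $L^8$, and maps $L^8$ continuously into $X$. The operators $H$
and $S$, and multiplication by an admissible coefficient, are continuous on
$X$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:operators}.

A \emph{program} with parameter $\xi>0$ is a finite list of constraints on
unknowns $u_0,\ldots,u_r\in L^2$, each of one of the forms
\begin{equation}
u_i=xu_j,\qquad u_i=Su_j,\qquad u_i\geq0,\qquad
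\sum_j(\kappa_j+\xi\kappa_j')u_j=0\quad(\kappa_j,\kappa_j'\in\mathbb Q).
\label{eq:program}
\end{equation}
A solution is \emph{normalized} if $u_0=1$. Linear inequalities are written
with slack unknowns.

\begin{lem}[Derived constraints]\label{lem:derived}
Let $A$ be an admissible coefficient. Each of the relations
\[
v=Hu,\qquad \int u\,dm=0,\qquad v=Au,\qquad v=Ju
\]
is expressed by a program with auxiliary unknowns and without $\xi$, in the
following sense. Every solution of the program satisfies the relation.
Conversely, if the relation holds and $u$ ranges over a bounded subset of
$X$, then the program has a solution extending it, with all unknowns in a
bounded subset of $X$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:operators}(a), the first relation is $S(u-xv+Sv)=0$. The
second is expressed by $u-xh+Sh=0$, with witness $h=Hu$. For
$a\in\{0,\pm1/2\}$, the relation $v=1_{x>a}u$ is expressed by
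\begin{gather*}
v=v_1-v_2,\qquad u-v=v_3-v_4,\qquad v_1,\ldots,v_4\geq0,\\
(x-a)v_1\geq0,\quad(x-a)v_2\geq0,\quad(a-x)v_3\geq0,\quad(a-x)v_4\geq0.
\end{gather*}
Witnesses are determined by $v_2=1_{x>a}\sqrt{1+u^2}$ and
$v_4=1_{x<a}\sqrt{1+u^2}$. They stay bounded in $X$ when $u$ does.
Compositions and rational linear combinations now give $v=Au$, and also
$v=Ju$ by Lemma~\ref{lem:operators}(b). All remaining bounds follow from
Lemma~\ref{lem:operators}(c).
\end{proof}

The constraints \eqref{eq:program} are positively homogeneous. Hence, if
$u\in\xi\mathcal B$ with $\mathcal B$ bounded, the unknowns in
Lemma~\ref{lem:derived} can be taken in $\xi\mathcal B'$, where
$\mathcal B'$ is bounded and independent of $\xi$.

\subsection{The encoding theorem}

Proposition~\ref{prop:reduction}(c) counts every nonzero tuple of measures,
including singular ones and ones that cannot be normalized. To exclude
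these, we dominate all unknowns by one measure $\sigma$ and confine
$f_\sigma$ to a sector.

\begin{thm}[Encoding]\label{thm:encoding}
Let a program and a bounded set $\mathcal B\subset X$ be given. There is a
family $\mathcal P(\xi)$, $\xi>0$, of first-order polytopes of fixed
dimensions, with coefficients affine in $\xi$ over $\mathbb Q$, such that
the following hold for every $\xi>0$.
\begin{enumerate}
\item[(i)] $\mathcal P(\xi)$ satisfies the standing hypotheses, and
$D_i=\ell N_i$ for a constant rational row $\ell$.
\item[(ii)] If $\mathcal P(\xi)$ has no common stabilizer, then the program
has a normalized solution at $\xi$.
\item[(iii)] If the program has a normalized solution at $\xi$ with all
$u_j\in\xi\mathcal B$, then $\mathcal P(\xi)$ has no common stabilizer.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Construction.}
Choose $R\geq1$ such that, for all $u\in\mathcal B$, both $u$ and $Su$ are
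bounded by $R$ in $L^8$ and pointwise on $|x|\geq3/4$. Fix an integer
$M\geq8(2r+3)R^8$.

For each symbol $\nu\in\{\sigma,h,u_0,\ldots,u_r\}$ introduce three unknown
signed measures $\nu,\nu',\nu''$. Primes are labels here. Collect all the
unknowns in a vector $\mathbf v$, and impose
\begin{gather}
\nu''-S\nu=0,\qquad S(2\nu'-\nu'')-\nu=0\qquad\text{for each }\nu,
\label{eq:E1}\\
\sigma-h'+h''-M\xi u_0=0,\qquad M\xi\,Su_0=0.
\label{eq:E2}
\end{gather}
Impose also the equations of the program, with $xu_j$ replaced by $u_j'$ and
$Su_j$ by $u_j''$. Together these equations read $G(S)\mathbf v=0$, where
the matrix $G(z)$ is affine in $z$ and its coefficients are affine in $\xi$.

Next impose the constraints $u_i\geq0$ that occur in the program, and
\begin{equation}
|\nu|,|\nu'|,|\nu''|\leq6\sigma,\qquad
|\nu-\nu'|\leq\sigma-\sigma'\quad\text{for each }\nu,\qquad
|\sigma'|\leq\sigma,\qquad |h|\leq\sigma/2.
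\label{eq:cone}
\end{equation}
Read as conditions on real numbers with $\sigma=1$, these inequalities
define a nonempty rational polytope that does not depend on $\xi$. Let
$\mathbf v_1,\ldots,\mathbf v_k$ be its vertices, and put
$N_i=G(z)\mathbf v_i$. The combination of rows of $G$ given by
\[
(\sigma-h'+h''-M\xi u_0)-M\xi zu_0-\tfrac12(h''-zh)
-\tfrac12\bigl(z(2h'-h'')-h\bigr)
\]
equals $\sigma$ at $z=-1$. Let $\ell$ be the constant row that forms this
combination, and put $D_i=\ell N_i$. Then $D_i(-1)=1$. This defines
$\mathcal P(\xi)$.

Call a nonzero vector of measures a \emph{certificate} if it satisfies all
the equations and inequalities above. The inequalities hold exactly when
$\mathbf v=\sum_i\mathbf v_i\mu_i$ with positive measures $\mu_i$, and then
$\sigma=\sum_i\mu_i$. To obtain the $\mu_i$, take barycentric coordinates of
$d\mathbf v/d\sigma$ in a fixed triangulation with vertices $\mathbf v_i$.
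So a certificate exists exactly when condition (c) of
Proposition~\ref{prop:reduction} fails.

\emph{Regularity of certificates.}
We claim that in every certificate $\nu'=x\nu$ for each $\nu$, and all
components lie in $L^2$. By \eqref{eq:E1},
$2\widehat{\nu'}(l+1)=\hat\nu(l)+\hat\nu(l+2)$ for $l\geq0$. Hence
$\nu'=x\nu+C_\nu m$ for a constant $C_\nu$. The inequality
$|\sigma'|\leq\sigma$ gives
\[
C_\sigma m\leq(1-x)\sigma,\qquad -C_\sigma m\leq(1+x)\sigma.
\]
The measure $\sigma$ is finite and $\int dm/(1\pm x)=\infty$, so
$C_\sigma=0$. The inequality $|\nu-\nu'|\leq\sigma-\sigma'$ now gives
$|C_\nu|m\leq7(1-x)\sigma$, so $C_\nu=0$ as well.

By \eqref{eq:E2}, $u_0$ is a constant function, and
\begin{equation}
\hat\sigma(0)=M\xi u_0,\qquad
\hat\sigma(l)=\tfrac12\bigl(\hat h(l-1)-\hat h(l+1)\bigr)
=\int\sin l\theta\,\sin\theta\,dh\quad(l\geq1).
\label{eq:sigma}
\end{equation}
Lift $\sigma$ and $h$ to even measures on the circle. Then $\re f_\sigma$ is
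the Poisson integral of $\sigma$, and by \eqref{eq:sigma} $\im f_\sigma$ is
the Poisson integral of $(\sin\theta)h$. Therefore
$|\im f_\sigma|\leq\frac12\re f_\sigma$ in the disk. The mean value property
of $\re(f_\sigma^2)$ gives, for $0<\varrho<1$,
\begin{equation}
\frac34\cdot\frac1{2\pi}\int_0^{2\pi}
\bigl(\re f_\sigma(\varrho e^{i\theta})\bigr)^2d\theta\leq f_\sigma(0)^2.
\label{eq:sector}
\end{equation}
Thus $\sigma\in L^2$, and the claim follows from \eqref{eq:cone}.

\emph{Proof of (i).}
Suppose that $N_\lambda(z_0)=0$ with $|z_0|\leq1$. Since $N_\lambda$ is real
and affine, we may take $z_0$ real. There is a probability measure $\mu$
with $\hat\mu(l)=z_0^l$, given by a Poisson kernel or a point mass. Then
$(\sum_i\lambda_i\mathbf v_i)\mu$ is a certificate in which $\sigma=\mu$ and
$\sigma'$ is a constant multiple of $\mu$. The identity $\sigma'=x\sigma$
makes $\mu$ a point mass, contrary to $\sigma\in L^2$. So the standing
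hypotheses hold. By Proposition~\ref{prop:reduction}, $\mathcal P(\xi)$ has
no common stabilizer if and only if a certificate exists.

\emph{Proof of (ii).}
A certificate has $\sigma\neq0$, so $u_0$ is a positive constant by
\eqref{eq:sigma}. Since $u_j'=xu_j$ and $u_j''=Su_j$, the functions
$u_j/u_0$ form a normalized solution.

\emph{Proof of (iii).}
Divide the solution by $\xi$, so that $u_j\in\mathcal B$ and $M\xi u_0=M$. Put
\[
U=\max\{R,\ |u_j|,\ |Su_j|:0\leq j\leq r\},\qquad
F=f_{U^8},\qquad f=2F^{1/8},
\]
with the principal root. Then $U=R$ on $|x|\geq3/4$, and
$1\leq\|U\|_8^8\leq M/8$. Also $\re F\geq1$, so $|\arg f|<\pi/16$ and
$|\im f|\leq\frac15\re f$. As in \eqref{eq:sector}, $f$ belongs to the Hardy
space $H^2$. On the circle $\re f\geq|f|/2\geq U$, and
$f(0)=2\|U\|_8\leq M/2$. Define
\[
\sigma=\re f+M-f(0),\qquad h=H\sigma=\frac{\im f}{\sin\theta}.
\]
Then $\hat\sigma(0)=M$ and $\sigma\geq\re f+M/2\geq U+M/2$.

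We check that $|h|\leq\sigma/2$. If $|x|\leq7/8$, then $|\sin\theta|>2/5$,
so $|h|\leq\frac12\re f$. Let $|x|\geq7/8$. The function $U^8-R^8$ is
supported in $|x'|\leq3/4$, so \eqref{eq:HJ} gives
\[
|\im F|\leq8\|U\|_8^8\,|\sin\theta|\leq M|\sin\theta|.
\]
The derivative of $2\zeta^{1/8}$ has modulus at most $1/4$ on
$\re\zeta\geq1$. Hence $|h|\leq M/4\leq\sigma/2$.

Set $\nu'=x\nu$ and $\nu''=S\nu$ for each $\nu$. Then \eqref{eq:E1} and the
constraints of the program hold, and \eqref{eq:E2} follows from
Lemma~\ref{lem:operators}(a). Each $\nu$ satisfies $|\nu|\leq\sigma$, and
$|Su_j|\leq\sigma$. Finally, Lemma~\ref{lem:operators}(a),(b) and
$M\leq2\sigma$ give
\[
|Sh|=|M+xh-\sigma|\leq\tfrac72\sigma,\qquad
|S\sigma|\leq\sigma+M+|h|+M\leq\tfrac{11}2\sigma.
\]
So \eqref{eq:cone} holds, and we have a certificate.
\end{proof}

\section{A linear certificate for a piecewise-linear equation}

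Fix a rational $\tau\in(0,1]$ with $\tau\|J\|\leq1/2$ on both $L^2$ and
$L^8$. Let $L_0$ and $L_1$ be $q\times q$ matrices of admissible
coefficients, and assume that
\begin{equation}
\text{all entries of $L_0$ and $L_1$ are bounded by }\frac{\tau}{6q},
\qquad L_0=0\text{ on }O.
\label{eq:small}
\end{equation}
Put $L=L_0+L_1J$, with adjoint $L^*=L_0^T+JL_1^T$. Let $b$ be a vector of
piecewise constant functions with breakpoints in $\{0,\pm1/2\}$. We consider
\begin{equation}
y=(b+Ly)_+,
\label{eq:fixed}
\end{equation}
where the positive part is taken componentwise. We replace
\eqref{eq:fixed} by the following linear system in vectors $y,\eta$ and
scalar functions $\omega,\psi$, in which $\one=(1,\ldots,1)^T$:
\begin{equation}
\begin{gathered}
\omega=1+\tau J\omega,\qquad \psi=\one^Ty+\tau J\psi,\qquad
\int(\psi-b^T\eta)\,dm=0,\\
y\geq0,\qquad y\geq b+Ly,\qquad 0\leq\eta\leq\omega\one+L^*\eta.
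\end{gathered}
\label{eq:LP}
\end{equation}
These are the primal constraints, the dual constraints, and the zero-gap
condition for minimizing $\int\omega\one^Ty\,dm$.

\begin{prop}[Linear certificate]\label{prop:certificate}
Assume \eqref{eq:small}.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:fixed} has a unique solution $y^\circ\in(L^2)^q$.
\item[(ii)] Every $L^2$ solution of \eqref{eq:LP} has $y=y^\circ$.
\item[(iii)] There is a bounded set $\mathcal B_0\subset X$, independent of
$b$, with the following property. If each component of $b+Ly^\circ$ is
positive throughout $O$ or zero throughout $O$, then \eqref{eq:LP} has a
solution with the components of $\omega,\eta$ in $\mathcal B_0$ and those of
$y,\psi$ in $\|b\|_\infty\mathcal B_0$.
\end{enumerate}
\end{prop}

\begin{proof}
For vectors write $|y|=\max_i|y_i|$. The positive operator
$\Gamma=\frac\tau6(1+J)$ has norm at most $1/4$ on $L^2$ and $L^8$. By
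\eqref{eq:small}, $|Ly|\leq\Gamma|y|$ and $|L^*\eta|\leq\Gamma|\eta|$
pointwise. The contraction principle gives (i), and also
$\|y^\circ\|_8\leq\frac43\|b\|_\infty$.

The first equation of \eqref{eq:LP} determines
$\omega=\sum_{j\geq0}(\tau J)^j1\in L^8$. It satisfies $\omega\geq1$ and
$\Gamma\omega\leq\omega/3$. Suppose that $\eta\in(L^2)^q$ satisfies
$|\eta|\leq\omega+\Gamma|\eta|$. Iteration gives
$|\eta|\leq\sum_j\Gamma^j\omega\leq\frac32\omega$. Hence
$|L^*\eta|\leq\omega/2$, and so
\begin{equation}
\omega\one+L^*\eta\geq\tfrac12\one.
\label{eq:positive}
\end{equation}

By symmetry of $J$,
\[
\int\psi\,dm=\langle(1-\tau J)\omega,\psi\rangle=\langle\omega\one,y\rangle.
\]
With $\zeta=\omega\one+L^*\eta-\eta$, it follows that
\begin{equation}
\int(\psi-b^T\eta)\,dm=\langle\zeta,y\rangle+\langle\eta,y-b-Ly\rangle.
\label{eq:gap}
\end{equation}
For a solution of \eqref{eq:LP}, all four factors on the right are
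nonnegative and the sum is zero. Also \eqref{eq:positive} applies, so
$\zeta_i+\eta_i>0$. At almost every point, therefore, $y_i=0$ or
$y_i=(b+Ly)_i$. Together with the two inequalities on $y$, this is
\eqref{eq:fixed}. This proves (ii).

For (iii), let $\chi$ be the diagonal matrix whose $i$th entry is the
indicator of $(b+Ly^\circ)_i>0$. Take $y=y^\circ$ and
$\psi=(1-\tau J)^{-1}\one^Ty$. Solve $\eta=\chi(\omega\one+L^*\eta)$ in
$(L^8)^q$ by contraction. Again \eqref{eq:positive} applies, so
$\eta\geq0$ and $\zeta=(I-\chi)(\omega\one+L^*\eta)\geq0$. Both terms on the
right of \eqref{eq:gap} vanish by the definition of $\chi$. Thus
\eqref{eq:LP} holds.

The $L^8$ norms of $\omega,\eta$ are bounded independently of $b$, and those
of $y,\psi$ by a constant times $\|b\|_\infty$. On $O$ the matrix $\chi$ is
constant and
\[
y=\chi(b+L_1Jy),\qquad \eta=\chi\bigl(\omega\one+J(L_1^T\eta)\bigr).
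\]
Since $J$ maps $L^8$ continuously into $X$, these identities and the
equations for $\omega$ and $\psi$ give the required bounds in $X$.
\end{proof}

\section{Simulation of a counter machine near one frequency}
\label{sec:simulation}

\subsection{An integrator and an exact clock}

For $x\neq0$ define $t\geq0$ by $|x|=\sech t$. Thus $t\to\infty$ as $x\to0$,
that is, as $s\to\pm i$. On each of the two sides $x>0$ and $x<0$ one has
$dm=dt/(\pi\cosh t)$. With $u^\pm(t)=u(\pm\sech t)$, definition
\eqref{eq:HJ} becomes
\begin{equation}
(Ju)^\pm(t)=\frac1\pi\int_0^\infty
\frac{\cosh t}{\cosh t+\cosh t'}\,u^\mp(t')\,dt'.
\label{eq:Jt}
\end{equation}
The fraction differs from $1_{t'<t}$ by at most $2e^{-|t-t'|}$. Hence
\begin{equation}
\Bigl|(Ju)^\pm(t)-\frac1\pi\int_0^tu^\mp(t')\,dt'\Bigr|
\leq\frac4\pi\|u\|_\infty.
\label{eq:integrator}
\end{equation}
So $J$ integrates the signal on the opposite side, with an error that does
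not grow with $t$.

\begin{lem}[Exact clock]\label{lem:clock}
Let $\alpha>0$ and $\varepsilon=\sinh\pi\alpha$. Regard $C=\cos\alpha t$ and
$\widetilde C=\tanh t\,\sin\alpha t$ as even functions of $x$. Then
\[
C=\cosh(\pi\alpha/2)-\varepsilon J\widetilde C,\qquad
\widetilde C=\varepsilon(1-x^2)JC.
\]
\end{lem}

The proof is in Appendix~\ref{app:clock}. The coefficients in these
identities are rational when $e^{\pi\alpha/2}$ is rational.

\subsection{The machine as a second-order recurrence}

A counter machine has finitely many states and finitely many counters with
values in $\mathbb N$. An instruction changes each counter by at most one.
Whether it applies depends only on the state and on which counters are zero.
The machine is \emph{deterministic} if each configuration has at most one
successor, and \emph{reversible} if each has at most one predecessor.

Let $E$ be a recursively enumerable set of positive integers. By Minsky's
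theorem \cite{Minsky} and Morita's reversible simulation \cite{Morita},
there is a deterministic reversible counter machine with the following
property. Started in its initial state, with $n\geq1$ in the first counter
and zero in the others, it reaches its final state if $n\in E$, and runs
forever without doing so if $n\notin E$. The initial and final states are
distinct. We add a counter that starts at zero and increases at every step.
The initial configuration then has no predecessor.

Write a configuration as a vector $w\in\mathbb N^d$, consisting of the
counters followed by a unit vector for the state. Its \emph{pattern} is
$[w]=\min(w,2)\in\{0,1,2\}^d$, taken componentwise. A pattern is
\emph{final} if the coordinate of the final state is nonzero.

The pattern determines which instruction applies to $w$. It also determines
whether $w$ is the result of a given instruction, since it determines which
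counters were zero before a change by at most one. We may therefore define
$\Phi:\{0,1,2\}^d\to\mathbb Z^d$ by
\[
\Phi([w])=(\text{successor of }w)-(\text{predecessor of }w)
\]
when both exist, and by $\Phi=0$ on all other patterns. Then $|\Phi|\leq2$.
The run $w_0,w_1,\ldots$ on input $n$ satisfies
\begin{equation}
\Phi([w_0])=0,\qquad w_{j+1}=w_{j-1}+\Phi([w_j])
\quad\text{for $j\geq1$, whenever $w_{j+1}$ exists.}
\label{eq:leapfrog}
\end{equation}
For $j=0,1$ we have $w_j=w_j^*+ne_1$, where $w_j^*\in\{-1,0,1\}^d$ does not
depend on $n\geq1$.

\subsection{The simulating equation}

Put $I_0=[-\frac14,\frac14]$, $I_1=[\frac34,\frac54]$ and
$I_2=[\frac74,\infty)$. Any two of these intervals are at distance at least
$1/2$. Let $\rho$ be the indicator of $|x|<1/2$. Let $w^{\mathrm{in}}$ equal
$w_0^*+\xi e_1$ for $x>0$ and $w_1^*+\xi e_1$ for $x<0$. Consider the clock
equations
\begin{equation}
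\begin{gathered}
y_0=1,\qquad
y_1=\bigl(2+\cosh(\pi\alpha/2)-\varepsilon J(y_2-2y_0)\bigr)_+,\\
y_2=\bigl(2+\varepsilon(1-x^2)J(y_1-2y_0)\bigr)_+,
\end{gathered}
\label{eq:clock}
\end{equation}
and one pulse equation for each $a\in\{0,1,2\}^d$:
\begin{equation}
\varphi_a=\rho\,\Bigl(\sgn(x)(y_1-2)-2\sum_{l=1}^d\dist(W_l,I_{a_l})\Bigr)_+,
\qquad
W=w^{\mathrm{in}}+\frac\varepsilon2\,J\sum_a\Phi(a)\varphi_a.
\label{eq:pulses}
\end{equation}

We put this system in the form \eqref{eq:fixed}. Each function
$\rho\dist(W_l,I_j)$ is a sum of at most two terms
$(\pm\rho(W_l-\kappa))_+$, where $\kappa$ is an endpoint of $I_j$. Take these
$5d$ terms as unknowns, with $W$ replaced by its definition. The other
unknowns are $y_0,y_1,y_2$ and the scaled pulses $\delta\varphi_a$, where
\[
q=3+5d+3^d,\qquad \delta=\frac{\tau}{12q}.
\]
Only the pulse equations contribute to $L_0$. Their entries contain the
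factor $\rho$ and are bounded by $2\delta$. The entries of $L_1$ are bounded
by $\varepsilon/\delta$. Now fix $\alpha>0$, with
$e^{\pi\alpha/2}\in\mathbb Q$, so small that $\varepsilon=\sinh\pi\alpha$
and $\beta=\varepsilon/(\pi\alpha)$ satisfy
\begin{equation}
\varepsilon\leq2\delta^2,\qquad
\frac{4\cdot3^d\varepsilon}\pi\leq\frac1{16},\qquad
1\leq\beta\leq\frac{33}{32},\qquad
\cosh\frac\pi{2\alpha}>2.
\label{eq:alpha}
\end{equation}
Then \eqref{eq:small} holds. The operator $L$ does not depend on $\xi$, and
$b=b^{(0)}+\xi b^{(1)}$ with rational piecewise constant $b^{(0)},b^{(1)}$.

The number $\beta$ is computable. So there is a computable sequence of
rationals $\xi_n$ with $|\xi_n-\beta n|\leq1/32$. This sequence is
increasing, and $\xi_n\geq31/32$.

\begin{prop}[Simulation]\label{prop:simulation}
For $\xi=\xi_n$, the unique solution of \eqref{eq:clock}--\eqref{eq:pulses}
satisfies the hypothesis of Proposition~\ref{prop:certificate}(iii). It has
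$\varphi_a=0$ almost everywhere for every final pattern $a$ if and only if
$n\notin E$.
\end{prop}

\begin{proof}
The subsystem \eqref{eq:clock} is itself a contraction. By
Lemma~\ref{lem:clock}, its solution is $(1,2+C,2+\widetilde C)$. These three
components of $b+Ly^\circ$ are positive. All other components contain the
factor $\rho$ and vanish on $O$. This proves the first assertion.

Since $y_1-2=\cos\alpha t$, we have $0\leq\varphi_a\leq1$, and every pulse
vanishes outside the windows
\[
V_j=\{x:(-1)^jx>0,\ |\alpha t-j\pi|<\pi/2\},\qquad j\geq0.
\]
By \eqref{eq:alpha}, $\rho=1$ on $V_j$ for $j\geq1$. We prove by induction
that, whenever $w_j$ exists,
\begin{equation}
|W-\beta w_j|\leq\tfrac18\quad\text{on }V_j.
\label{eq:invariant}
\end{equation}
Observe first that \eqref{eq:invariant} places each $W_l$ in the interval
indexed by the $l$th entry of $[w_j]$. It therefore implies
\begin{equation}
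\varphi_{[w_j]}=\rho\,|\cos\alpha t|,\qquad
\varphi_a=0\ \text{ for }a\neq[w_j],\qquad\text{on }V_j.
\label{eq:exact}
\end{equation}
Thus an approximate value of $W$ produces an exact pulse.

Assume \eqref{eq:invariant} for all indices below $j$, and let $x\in V_j$.
The windows on the opposite side are the $V_i$ with $i-j$ odd. Those with
$i<j$ lie entirely in $t'<t$, and those with $i>j$ lie entirely in $t'>t$.
Put $u=\sum_a\Phi(a)\varphi_a$. By \eqref{eq:exact}, such a window with
$1\leq i<j$ contributes
\[
\frac\varepsilon{2\pi}\,\Phi([w_i])
\int_{-\pi/(2\alpha)}^{\pi/(2\alpha)}\cos\alpha t'\,dt'=\beta\,\Phi([w_i])
\]
to $\frac\varepsilon{2\pi}\int_0^tu^\mp\,dt'$. The window $V_0$ contributes
zero, because $\Phi([w_0])=0$. Let $j_0\in\{0,1\}$ have the parity of $j$.
By \eqref{eq:leapfrog}, the contributions sum to $\beta(w_j-w_{j_0})$. This
includes the case $j=0$, in which the sum is empty.

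Whatever the later pulses are, $\|u\|_\infty\leq2\cdot3^d$. So
\eqref{eq:integrator} and \eqref{eq:alpha} give
\[
|W(x)-\beta w_j|
\leq\bigl|(1-\beta)w_{j_0}^*+(\xi_n-\beta n)e_1\bigr|
+\frac{4\cdot3^d\varepsilon}\pi
\leq\frac1{16}+\frac1{16}.
\]
This completes the induction.

If $n\notin E$, then \eqref{eq:exact} holds on every window and no $[w_j]$
is final. If $n\in E$, then some $[w_j]$ with $j\geq1$ is final, and its
pulse is positive on $V_j$.
\end{proof}

\section{Undecidability and separation results}

\subsection{The main theorem}

\begin{thm}[Representation of enumerable sets]\label{thm:main}
Let $E$ be a recursively enumerable set of positive integers. There are
integers $k$ and $p$, a family $\mathcal P(\xi)$, $\xi>0$, of first-order
polytopes with one input, $p$ outputs and $k$ vertices, and a computable
increasing sequence of positive rationals $\xi_n$, with the following
properties. The coefficients of $\mathcal P(\xi)$ are affine in $\xi$ over
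$\mathbb Q$, every $\mathcal P(\xi)$ satisfies the standing hypotheses, and
\[
\mathcal P(\xi_n)\text{ has a common stabilizer}
\quad\Longleftrightarrow\quad n\in E.
\]
\end{thm}

\begin{proof}
Take $L$, $b$ and $\xi_n$ from Section~\ref{sec:simulation}. To the system
\eqref{eq:LP} add the equations $\delta\varphi_a=0$ for all final patterns
$a$; each says that one component of $y$ vanishes. Replace the inhomogeneous
terms $1$ and $b$ by $u_0$ and $bu_0$. By Lemma~\ref{lem:derived}, the result
can be written as a program. The parameter enters only through the linear
combinations
\[
b^{(0)}u_0+\xi\,b^{(1)}u_0\qquad\text{and}\qquad
(b^{(0)})^T\eta+\xi\,(b^{(1)})^T\eta,
\]
as \eqref{eq:program} permits.

If this program has a normalized solution at $\xi_n$, then $y=y^\circ$ by
Proposition~\ref{prop:certificate}(ii). Hence $n\notin E$ by
Proposition~\ref{prop:simulation}.

Conversely, let $n\notin E$. Propositions~\ref{prop:simulation} and
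\ref{prop:certificate}(iii) give a solution of \eqref{eq:LP} and the added
equations. Since $\xi_n\geq31/32$, the ratio $\|b\|_\infty/\xi_n$ is bounded
in $n$. So $u_0$ and the components of $y$, $\psi$, $\omega$, $\eta$,
$\xi_nu_0$ and $\xi_n\eta$ all lie in $\xi_n$ times one bounded subset of
$X$. By Lemma~\ref{lem:derived} and homogeneity, the program has a
normalized solution in $\xi_n\mathcal B$, with $\mathcal B$ bounded and
independent of $n$.

Apply Theorem~\ref{thm:encoding} to this program and this $\mathcal B$.
\end{proof}

Once $E$ is fixed, the family $\mathcal P(\xi)$ is specified by finitely
many rational numbers. The map $n\mapsto\mathcal P(\xi_n)$ is therefore
computable, and no effective estimate of $\mathcal B$ is needed.

\begin{cor}[No exact decision]\label{cor:undecidable}
There are fixed $k$ and $p$ for which the following hold in the class of
polytopes \eqref{eq:first-order} that satisfy the standing hypotheses.
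\begin{enumerate}
\item[(a)] For rational coefficients, existence of a common stabilizer is
undecidable. More precisely, it is $\Sigma^0_1$-complete under many-one
reductions.
\item[(b)] No computable function of the rational coefficients bounds the
least McMillan degree of a common stabilizer on all stabilizable instances.
\item[(c)] The set of real coefficient vectors that admit a common
stabilizer is not definable in any o-minimal expansion of the real field.
\end{enumerate}
\end{cor}

\begin{proof}
For a prescribed controller order, the Routh--Hurwitz conditions express
common stabilizability as a first-order sentence over the reals. Such
sentences are decidable \cite{Tarski}. Enumerating the order shows that the
problem lies in $\Sigma^0_1$. Theorem~\ref{thm:main}, applied to a complete
set $E$, gives (a). A computable order bound would reduce each instance to
one such sentence, so (b) follows.

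For (c), apply Theorem~\ref{thm:main} to the even numbers. The set of
$\xi>0$ for which $\mathcal P(\xi)$ is stabilizable then has infinitely many
components. A definable subset of the line in an o-minimal structure has
finitely many \cite{vdD}. Repeating vertices and adding zero outputs lets the
same $k$ and $p$ serve for all three statements.
\end{proof}

In particular, no algorithm converts the data into an equivalent finite
semialgebraic system with algebraic coefficients. This excludes both a
linear matrix inequality and a finite seed of the kind constructed for
segments in \cite{Qiu}.

\subsection{Three related problems}

\begin{cor}\label{cor:variants}
Each of the following is undecidable for rational data in suitable fixed
dimensions.
\begin{enumerate}
\item[(a)] Existence of a common stabilizer for a coprime-factor polytope of
strictly proper single-input plants of order at most two.
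\item[(b)] Existence of a common stabilizer for a proper first-order
single-input plant whose coprime factors depend affinely on parameters in a
box $[0,1]^k$.
\item[(c)] Given column vectors $N_1,\ldots,N_k$ that are affine in $z$,
whether
\[
\inf_{c\in\mathcal R^{1\times p}}\ \max_{1\leq i\leq k}\|1-cN_i\|_\infty<1.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Start from $\mathcal P(\xi_n)$, with $E$ undecidable. Because
$D_i=\ell N_i$, conditions (b) and (c) of Proposition~\ref{prop:reduction}
may be written with $N_i$ in place of $g_i$.

(a) Replace $N_i$ by $(1+z)N_i/2$ and keep $D_i$. The plants become
$P_\lambda/(s+1)$, and the standing hypotheses persist. For positive
measures $\mu_i$ put $\Xi=\sum_iN_i(S)\mu_i$. The old dual equation is
$\Xi=0$. The new ones are $(1+S)\Xi=0$ and $\ell\Xi=0$, and it suffices to
show that they imply the old one. The first gives $\Xi(l)=(-1)^l\Xi(0)$. The
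Ces\`aro means of $(-1)^l\hat\mu_i(l)$ tend to $\mu_i(\{-1\})$, so
\[
\Xi(0)=\sum_iN_i(-1)\,\mu_i(\{-1\}).
\]
Applying $\ell$ gives $\sum_i\mu_i(\{-1\})=0$. Hence $\Xi=0$.

(b) For $\lambda\in[0,1]^k$ put
\[
\widetilde N_\lambda=
\begin{bmatrix}\sum_i\lambda_iN_i\\1-\sum_i\lambda_i\end{bmatrix},
\qquad \widetilde D_\lambda=[\,\ell\;1\,]\widetilde N_\lambda.
\]
These factors are coprime, and $\widetilde D_\lambda(-1)=1$. If
$\re(cN_i)>\epsilon>0$ on the circle for every $i$, then
$\re([\,c\;\epsilon\,]\widetilde N_\lambda)\geq\epsilon$ on the whole box.
Conversely, condition (b) of Proposition~\ref{prop:reduction} at the corners
$\lambda=e_i$ gives that condition for the original polytope.

(c) If $\|1-cN_i\|_\infty<1$, then $\re(cN_i)>0$ on the circle. If
$\re(cN_i)>0$ on the circle for every $i$, then
$\|1-\epsilon cN_i\|_\infty<1$ for every $i$ and all small $\epsilon>0$.
\end{proof}

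\begin{rem}
Order two cannot be lowered in (a). Suppose that all $\mathbf a_i$ in
\eqref{eq:first-order} vanish. Coprimeness then says that the convex hull of
the points $(\mathbf b_i,\gamma_i)$ misses the ray
$\{0\}\times(-\infty,0]$. Strict separation gives a constant row $K$ with
$\gamma_i+K\mathbf b_i>0$ for every $i$. This static gain stabilizes the
whole polytope.
\end{rem}

\section{Scope and conclusion}

The exact decision theory for nondegenerate square segments \cite{Qiu} has
no extension to general coprime-factor polytopes. The obstruction appears
for single-input plants with one state, where the design problem is convex.
It comes from the interaction between pointwise positivity and the Hilbert
transform in the dual problem.

The construction uses many outputs and many vertices, and we have not
estimated the least possible numbers. It does not settle decidability for
scalar polytopes, for interval plants with independent coefficients, or for
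triangles of multivariable plants. It gives no obstruction to approximating
the infimum in Corollary~\ref{cor:variants}(c), and it says nothing about
nonlinear or time-varying controllers.

\appendix

\section{Proof of Lemma~\ref{lem:operators}}
\label{app:operators}

(a) For $l\geq1$, the $l$th moment of $xh-Sh$ is
\[
\tfrac12\bigl(\hat h(l-1)-\hat h(l+1)\bigr)=\int h\sin\theta\,\sin l\theta\,dm,
\]
and its zeroth moment is zero. On the other hand,
$\hat u(l)=\int\im f_u\,\sin l\theta\,dm$ for $l\geq1$. So $u-xh+Sh$ is
constant exactly when $h\sin\theta$ and $\im f_u$ have the same sine series.
The zeroth moment gives the value of the constant.

(b) Take real parts on the circle in
$f_{Su}=(f_u-\hat u(0))/z-\hat u(1)$. This gives the first formula. The
second follows from \eqref{eq:HJ}, because $x'-x=\sgn(x')(|x|+|x'|)$ when
$xx'<0$.

(c) The kernel of $J$ is symmetric and nonnegative. On $|x|,|x'|\leq1/2$ the
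measure $m$ is comparable to Lebesgue measure, and Hilbert's inequality
gives boundedness on $L^r$ for $1<r<\infty$. Elsewhere the kernel is at most
$2$. For $x\in O$, each $x$-derivative of the kernel is bounded uniformly in
$x'$. Hence $J$ maps $L^8$ continuously into $X$.

For $u\in X$, the theorem of M.~Riesz \cite{Garnett} bounds
$(\sin\theta)Hu$ in $L^8$. This bounds $Hu$ in $L^8$ on $|x|\leq3/4$. Since
$H1=0$,
\[
Hu(x)=\int\frac{u(x')-u(x)}{x'-x}\,dm(x')\qquad(x\in O).
\]
Let $x$ range over a compact interval $Z\subset O$, and let $Z'\subset O$ be
a compact interval that is a neighborhood of $Z$ in $[-1,1]$. For
$x'\in Z'$, the quotient equals $\int_0^1u'(x+v(x'-x))\,dv$, so its
$x$-derivatives are bounded by derivatives of $u$ on $Z'$. For
$x'\notin Z'$, the denominator is bounded away from zero. The derivatives of
that part of the integral are bounded by $\|u\|_1$ and derivatives of $u$ on
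$Z$. This controls every derivative of $Hu$ on $Z$, and in particular the
$L^8$ norm on $|x|\geq3/4$. So $H$ is continuous on $X$.

An admissible coefficient is bounded, and is polynomial on each component of
$O$. Multiplication by it is therefore continuous on $X$. Continuity of $S$
follows from (b). \qed

\section{Proof of Lemma~\ref{lem:clock}}
\label{app:clock}

Put $\Lambda(v)=\frac14\sech^2(v/2)$. We use the classical integrals
\[
\int_{\mathbb R}\sech^2v\,\cos\alpha v\,dv=\frac{\pi\alpha}{\sinh(\pi\alpha/2)},
\qquad
\int_{\mathbb R}\Lambda(v)\cos\alpha v\,dv=\frac{\pi\alpha}{\varepsilon}.
\]
Fix $t>0$ and define
\begin{align*}
A(v)&=\frac{\sinh t}{\cosh t+\cosh v}
=\frac12\Bigl(\tanh\frac{v+t}2-\tanh\frac{v-t}2\Bigr),\\
B(v)&=\frac{\cosh t\,\tanh v}{\cosh t+\cosh v}
=\tanh v-\frac12\Bigl(\tanh\frac{v+t}2+\tanh\frac{v-t}2\Bigr).
\end{align*}
The function $A$ is even, $B$ is odd, and both decay exponentially. Their
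derivatives are
\[
A'(v)=\Lambda(v+t)-\Lambda(v-t),\qquad
B'(v)=\sech^2v-\Lambda(v+t)-\Lambda(v-t).
\]
Formula \eqref{eq:Jt} and integration by parts give
\begin{align*}
\tanh t\cdot JC
&=\frac1{2\pi}\int_{\mathbb R}A(v)\cos\alpha v\,dv
=-\frac1{2\pi\alpha}\int_{\mathbb R}A'(v)\sin\alpha v\,dv
=\frac{\sin\alpha t}\varepsilon,\\
J\widetilde C
&=\frac1{2\pi}\int_{\mathbb R}B(v)\sin\alpha v\,dv
=\frac1{2\pi\alpha}\int_{\mathbb R}B'(v)\cos\alpha v\,dv
=\frac1{2\sinh(\pi\alpha/2)}-\frac{\cos\alpha t}\varepsilon.
\end{align*}
Since $\tanh^2t=1-x^2$ and
$\varepsilon=2\sinh(\pi\alpha/2)\cosh(\pi\alpha/2)$, these are the two
identities of the lemma. \qed

\end{document}
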